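\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\up}[1]{\overline{#1}}

\title{Minimax Optimal Online Planning with Lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online planner with lookahead $h$ consults the model only within $h$ steps of the states it visits. For an MDP with $S$ states and horizon $H$, the best regret bound we know of for such a planner is $O(SH(H-h)\ln(3/\delta)/h)$, proved by Efroni, Ghavamzadeh and Mannor for $h$-RTDP. We show that the minimax regret is $\Theta\big((H-h)(S/h+\ln(1/\delta))\big)$, which is smaller by a factor of $H$, and that $h$-RTDP does not attain it. Our algorithm stores values at several time resolutions, and its per-episode computation does not depend on $S$ except through the size of a lookahead. With no more lookahead calls than $h$-RTDP and the same order of memory, it improves the regret by a factor of $\sqrt{H/h}$. For $h=1$ this replaces the $SH^2$ of RTDP by $SH^{3/2}$. With $\sqrt{Hh}$ simulated runs per episode it is minimax optimal. A second algorithm works within the computational bound stated for $h$-RTDP, and its Uniform-PAC bound is optimal up to one logarithm at all accuracies $\epsilon\le h/8$.
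\end{abstract}

\section{Introduction}

Dynamic Programming (DP) solves a finite-horizon MDP by sweeping over all $S$ states at each of the $H$ time steps. Real-Time Dynamic Programming (RTDP)~\cite{barto} avoids the sweeps. It keeps optimistic values, acts greedily, and backs up only the states it meets, at a regret of $\tilde O(SH^2)$~\cite{efroni19}. Efroni, Ghavamzadeh and Mannor~\cite{egm} replaced the greedy step by a search of depth $h$. Their main theorem bounds the regret of the resulting algorithm, $h$-RTDP, by $9SH(H-h)\ln(3/\delta)/h$.

We know of no later improvement of this bound, and of no lower bound for the problem. The analysis of RTDP was recently extended to cutting-plane methods~\cite{leclere}, where the finite-state bound is again the sum of the initial errors over all states and times. Adaptive lookahead has been studied for policy iteration~\cite{rosenberg}. Work on lookahead \emph{information}~\cite{merlis} concerns a different problem, in which realized outcomes are revealed in advance.

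This paper determines the optimal regret and sample complexity for lookahead $h$. The bound of~\cite{egm} pays up to $H$ for each of $SH/h$ stored values. In Section~\ref{sec:mr} we reduce this payment by first learning a few values of a problem whose clock is coarse and random, and updating finer values only once they are nearly correct. This gives regret $O(SH\sqrt{H/h})$. Simulating runs in the part of the model that has already been seen lowers it to $O(S(H/h)^{3/2})$ with the number of lookahead calls budgeted in~\cite{egm}, and to $O(SH/h)$ with $\sqrt{H/h}$ times as many. In Section~\ref{sec:ws} we obtain sample complexity $O(SH\log(H/\epsilon)/(h\epsilon))$ for small $\epsilon$ without this overhead. Section~\ref{sec:lb} proves the matching lower bounds, and shows that the regret of $h$-RTDP really is of order $SH^2/h$.

Several ingredients are borrowed. Relating regret to the expected decrease of stored values is the technique of~\cite{efroni19,egm}. Keeping two-sided bounds, and sampling successors in proportion to their width, come from Bounded RTDP~\cite{brtdp}. Known states and escape events come from $E^3$ and R-max~\cite{e3,rmax}, and were combined with RTDP in~\cite{strehl}. Simulated experience is the idea of Dyna~\cite{dyna}. Our random clock is a discrete form of maturity randomization~\cite{carr,bouchard}, and coarse-to-fine DP appears in~\cite{chow}. To our knowledge, the online switching between clocks, the acting rule of Section~\ref{sec:ws}, and the resulting bounds are new.

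\section{Preliminaries}

{\bf Finite Horizon MDPs.} We use the setting of~\cite{egm}. The MDP has $S$ states, $A$ actions, horizon $H$, and time-independent rewards $r(s,a)\in[0,1]$ and transitions $p(\cdot|s,a)$. The Bellman operator $Tf(s)=\max_a\{r(s,a)+p(\cdot|s,a)f\}$ is monotone and non-expansive in the maximum norm $\|\cdot\|$. The lookahead $h$ divides $H$. Since $h=H$ allows zero regret, we assume $h<H$ and write
\[
L=H/h\ge2,\qquad R=H-h=h(L-1),\qquad v_n=T^{nh}0 .
\]
An episode consists of $L$ \emph{blocks} of $h$ steps, and its optimal value is $V_1^*=v_L$. We write $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$. A closed interval $J$ has endpoints $\lo J\le\up J$ and width $|J|$. Intervals are added and scaled endpoint by endpoint.

{\bf $h$-Local Planners.} Let $\dist(s,s')$ be the least number of steps in which some policy moves from $s$ to $s'$ with positive probability. A planner is \emph{$h$-local} if it reads $r(s',\cdot)$ and $p(\cdot|s',\cdot)$ only when $\dist(s,s')\le h-1$ for a state $s$ that it has really visited, the current one included. This is exactly what searches of depth $h$ along the real trajectories reveal. Some restriction of this kind is needed, since full DP has no regret.

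Let $S_t(s)$ be the number of states reachable from $s$ in exactly $t$ steps, $S_h^{Tot}=\max_s\sum_{t=1}^hS_t(s)$, and $\mathcal N=S_1^{Tot}$. The Forward-Backward DP of~\cite[Section 3]{egm} performs a search of depth $h$ in time $O(C_h)$, where $C_h=\mathcal NAS_h^{Tot}$. We call this one \emph{lookahead call}.

{\bf Regret and Uniform-PAC.} Episode $k$ starts at an arbitrary state $s_1^k$, which may depend on the past. Let $\F_{k-1}$ be the history up to the moment $s_1^k$ is revealed. The planner then computes, possibly at random, and starts a policy $\pi_k$. This policy may be randomized and may use the history of the episode. Let $V_1^{\pi_k}(s_1^k)$ be its expected return given all that preceded its start, and set
\[
\Delta_k=V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\ge0,\qquad \Regret(K)=\sum_{k=1}^K\Delta_k,\qquad N_\epsilon=\sum_{k\ge1}\ind\{\Delta_k\ge\epsilon\}.
\]
A Uniform-PAC bound~\cite{dann} controls $N_\epsilon$ for all $\epsilon$ on a single event of probability $1-\delta$. Throughout, $\delta\in(0,1)$.

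{\bf $h$-RTDP.} This algorithm stores $\bar V_x(s)$, initially $hx$, where $x$ is the number of remaining blocks. At the start of a block it sets $\bar V_x(s)\leftarrow T^h\bar V_{x-1}(s)$, and then follows the maximizing actions for $h$ steps. It is $h$-local and stores $O(SL)$ numbers. The per-episode cost stated in~\cite{egm} is $O(HC_h)$. It becomes $O(LC_h)$ if each search is reused throughout its block.

\begin{theorem}[Performance of $h$-RTDP~\cite{egm}]\label{thm:egm}
With probability at least $1-\delta$, $h$-RTDP satisfies $\Regret(K)\le9SRL\ln(3/\delta)$ for all $K$, and hence $N_\epsilon\le9SRL\ln(3/\delta)/\epsilon$ for all $\epsilon>0$.
\end{theorem}

\section{Computing Lookahead Intervals}\label{sec:int}

Both of our algorithms plan inside a set of known states. Let $\mathcal V_k$ consist of $s_1^k$ and all states at which a real action was taken in earlier episodes, and let $\K_k=\{s:\dist(\mathcal V_k,s)\le h-1\}$. Maintaining $\K_k$ takes $O(H)$ lookahead calls per episode. A trajectory in episode $k$ \emph{escapes} when it has to choose an action at a state outside $\K_k$. To do so it must cross $h$ unvisited states, which gives the following bound.

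\begin{lemma}[Few Escapes]\label{lem:esc}
At most $S/h$ real episodes escape.
\end{lemma}

Fix $x\in[L]$ and terminal bounds $0\le\lo f_0\le\up f_0\le h(x-1)$. For $t\in[h]$ define
\begin{equation}\label{eq:backup}
[\lo f_t(s),\up f_t(s)]=
\begin{cases}
[T\lo f_{t-1}(s),\,T\up f_{t-1}(s)] & s\in\K_k,\\
[0,\,h(x-1)+t] & s\notin\K_k.
\end{cases}
\end{equation}
The \emph{interval backup} at $s$ is $B=[\lo f_h(s),\up f_h(s)]$. It is computed by one forward pass and two backward passes, which we count as one lookahead call. The \emph{optimistic block} from $s$ acts greedily w.r.t.\ $\up f_{t-1}$ when $t$ of its $h$ steps remain. The \emph{pessimistic block} uses $\lo f_{t-1}$ instead. A block is abandoned if it escapes. Let $\rho$ be the reward it collects. Let $F$ be $[\lo f_0,\up f_0]$ evaluated at its final state, or $F=[0,R]$ if it escapes.

\begin{lemma}[Interval Backup]\label{lem:backup}
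(i) If $\lo f_0\le f\le\up f_0$, then $T^hf(s)\in B\subseteq[0,hx]$.
(ii) $B$ can only shrink when the terminal intervals shrink or the known set grows.
(iii) Suppose $x\le L-1$ or $s=s_1^k$. The optimistic block satisfies $\up B\le\E[\rho+\up F]$ and $|B|\le\E|F|$. The pessimistic block satisfies $\lo B=\E[\rho+\lo F]$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:int}.

\section{RTDP with Multi-Resolution Clocks ($h$-RTDP-MR)}\label{sec:mr}

The true clock drops by one in each block. The clock of \emph{level} $i$ drops by $b_i=16^i$ with probability $1/b_i$, and otherwise stays where it is. It has the right speed on average and takes $b_i$ times fewer values. Its optimal values are $w^i_0=0$ and
\begin{equation}\label{eq:w}
w^i_x=T^h\Big(\big(1-\tfrac1{b_i}\big)w^i_x+\tfrac1{b_i}w^i_{x-b_i}\Big),\qquad x=b_i,2b_i,\dots
\end{equation}
In particular, $w^0_x=v_x$.

\begin{lemma}[Price of a Random Clock]\label{lem:clock}
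Equation~\eqref{eq:w} has a unique solution. It satisfies $0\le w^i_x\le hx$ and $\|w^i_x-v_n\|\le h\sqrt{(x-n)^2+n(b_i-1)}$ for all $n\ge0$.
\end{lemma}

Set
\[
\sigma=h\sqrt L,\qquad e_i=7\cdot4^i\sigma,\qquad\theta_i=64\cdot8^i\sigma,\qquad I=\min\{i\ge0:\theta_i\ge R\}.
\]
A \emph{node} is a triple $z=(i,x,s)$, where $0\le i\le I$ and $x\in\{0,\dots,L-1\}$ is a multiple of $b_i$. Its value is $w(z)=w^i_x(s)$. For $i<I$, its \emph{parent} is $z^\uparrow=(i+1,\,b_{i+1}\lfloor x/b_{i+1}\rfloor,\,s)$. We will see that $|w(z)-w(z^\uparrow)|\le e_i$.

Each node stores an interval $U(z)$, initially $[0,hx]$. It also inherits what its parent knows, through the interval
\begin{equation}\label{eq:J}
J(z)=U(z)\cap\big(J(z^\uparrow)+[-e_i,e_i]\big)\quad(i<I),\qquad J(z)=U(z)\quad(i=I).
\end{equation}
For $x\ge1$, let $B(z)$ be the interval backup at $s$ with terminal intervals
\[
\big(1-\tfrac1{b_i}\big)J(i,x,\cdot)+\tfrac1{b_i}J(i,x-b_i,\cdot)\subseteq[0,h(x-1)].
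\]
The \emph{root} $(0,L,s_1^k)$ stores nothing, and its backup uses the terminal intervals $J(0,L-1,\cdot)$.

\begin{algorithm}[t]
\caption{$h$-RTDP-MR with $M\ge1$ runs per episode}\label{alg:mr}
\begin{algorithmic}
\STATE {\bf init:} $U(i,x,s)=[0,hx]$ for all nodes
\FOR{$k=1,2,\dots$}
\STATE Observe $s_1^k$, form $\K_k$, and draw $m_k$ uniformly from $[M]$
\FOR{$m\in[M]$ (run $m_k$ is the real episode; the others are simulated from the model)}
\STATE $z=(i,x,s)\leftarrow(0,L,s_1^k)$
\FOR{$n\in[L]$}
\STATE {\bf while} $n>1$ and $|J(z)|>\theta_i$ {\bf do} $z\leftarrow z^\uparrow$
\STATE {\bf if} $x=0$ {\bf then} end the run
\STATE Compute $B(z)$ and its optimistic block
\STATE {\bf if} $n>1$ {\bf then} $U(z)\leftarrow J(z)\cap B(z)$
\STATE Execute the block; {\bf if} it escapes {\bf then} end the run
\STATE $s\leftarrow$ the state reached; with probability $1/b_i$, set $x\leftarrow x-b_i$
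\ENDFOR
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:mr} starts each run with the true clock, and moves to a coarser one whenever the current interval is too wide. It never leaves level $I$, since widths are at most $R\le\theta_I$. If the real run ends early, a fixed action completes the episode. The model is read only on $\K_k$, so the algorithm is $h$-local.

The \emph{decrease} of an update is $|J(z)|-|J(z)\cap B(z)|$. The analysis rests on two lemmas, proved in Appendix~\ref{app:mr}. The first holds because level $i$ has at most $SL/16^i$ nodes to update, and each is updated only when its width is at most $\theta_i$.

\begin{lemma}[Validity and Total Decrease]\label{lem:valid}
(i) At all times $w(z)\in J(z)\subseteq[0,hx]$, and $J(z)$ never grows.
(ii) The decreases of all updates in all runs sum to at most $SR\kappa$, where $\kappa=\min\{128\sqrt L,\,0.6L\}$.
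\end{lemma}

The second says that the clock errors leave no additive term in the regret. A run accepts an error of order $e_i$ only after meeting a width larger than $\theta_i$, and such a width forces a larger expected decrease or an escape.

\begin{lemma}[Optimality Gap and Expected Decrease]\label{lem:gap}
Fix the stored intervals at the start of a run in episode $k$. Let $\pi$ be the policy the run executes, and $D$ the sum of its decreases. Then
\[
V_1^*(s_1^k)-V_1^\pi(s_1^k)\le2\,\E[Y],\qquad Y=\min\{2R,4D\}+R\,\ind\{\text{the run escapes}\}.
\]
\end{lemma}

\begin{theorem}[Performance of $h$-RTDP-MR]\label{thm:mr}
Let $M\ge1$, $\kappa=\min\{128\sqrt{H/h},\,0.6H/h\}$ and
\[
\mathcal B=(H-h)\Big(\frac{13S\kappa}{M}+\frac{4S}{h}+18\ln\frac1\delta\Big).
\]
With probability at least $1-\delta$, both of the following hold:

1. $\Regret(K)\le\mathcal B$ for all $K$.

2. $N_\epsilon\le\mathcal B/\epsilon$ for all $\epsilon>0$.
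\end{theorem}

\begin{proof}[Proof sketch]
The real run is a uniformly chosen one among $M$. In Lemma~\ref{lem:gap} we may therefore charge the decreases to all $M$ runs, each with weight $1/M$, and the escapes to the real run alone. By Lemmas~\ref{lem:valid} and~\ref{lem:esc}, the charges sum to at most $4SR\kappa/M+SR/h$. An episode is charged at most $3R$, so concentration adds only $O(R\ln(1/\delta))$. The full proof is in Appendix~\ref{app:mr}.
\end{proof}

\begin{remark}[Comparison with $h$-RTDP]
The bound $\mathcal B$ is smaller than that of Theorem~\ref{thm:egm} for all values of the parameters. Indeed, $L\ge2$ gives $13\kappa+4\le9.8L<9L\ln3$ and $18\le9SL$. For $M=\lceil\sqrt{Hh}\,\rceil$ we get $\mathcal B=O\big((H-h)(S/h+\ln(1/\delta))\big)$, which Theorem~\ref{thm:lb} shows to be optimal. We have not optimized the constants.
\end{remark}

\begin{remark}[Computational Complexity of $h$-RTDP-MR]
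The algorithm stores $O(SL)$ numbers and makes $O(H+ML)$ lookahead calls per episode. Evaluating~\eqref{eq:J} takes $O(I+1)=O(\log L)$ table lookups, so a call costs $O(C_h+S_h^{Tot}\log L)$. Apart from these lookups, every $M\le h$ stays within the bound $O(HC_h)$ of~\cite{egm}.
\end{remark}

\begin{remark}[No Simulation]\label{rem:one}
For $M=1$ we may replace $\K_k$ by the whole state space. No run escapes, and the proof is unchanged. The algorithm then makes at most one lookahead call per block, always from its current state, so it remains $h$-local. Its regret is $O(SH\sqrt{H/h}+H\ln(1/\delta))$.
\end{remark}

\section{RTDP with Width Sampling ($h$-RTDP-WS)}\label{sec:ws}

For small $\epsilon$, a nearly optimal bound on $N_\epsilon$ needs no overhead. The reason is that a simulated run need not follow the true transition probabilities. If it is steered toward wide intervals, it makes progress on a logarithmic scale.

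This section uses only the true clock. Nodes are pairs $z=(x,s)$ with $0\le x\le L-1$. Each stores an interval $J(z)$, initially $[0,hx]$, and $B(z)$ is the backup with terminal intervals $J(x-1,\cdot)$. The root is $(L,s_1^k)$. An escape leads to a symbol $\bot$ with $J(\bot)=[0,R]$. Let $P(z'|z)$ be the probability that the optimistic block from $z$ leads to $z'$, and define
\begin{equation}\label{eq:Q}
\mu(z)=\sum_{z'}P(z'|z)|J(z')|,\qquad Q(z'|z)=\frac{P(z'|z)|J(z')|}{\mu(z)},\qquad\alpha(z)=\frac{|B(z)|}{\mu(z)}.
\end{equation}
Lemma~\ref{lem:backup} gives $|B(z)|\le\mu(z)\le R$. If $|B(z)|=0$, we set $\alpha(z)=0$ and do not use $Q(\cdot|z)$. One more forward pass computes these quantities.

{\bf Probes.} A probe is a simulation that starts at the root. At $z$ it computes $B(z)$ and, unless $z$ is the root, sets $J(z)\leftarrow B(z)$. It stops if $|B(z)|=0$. Otherwise it moves to $z'\sim Q(\cdot|z)$, and stops if $z'=\bot$. Nodes with $x=0$ have width zero and are never drawn.

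{\bf Acting.} The acting policy starts at the root and updates nothing. At $z$, with probability $\alpha(z)$, it executes the optimistic block and continues from the node reached. Otherwise it executes pessimistic blocks for the rest of the episode. After an escape it plays a fixed action.

In episode $k$, $h$-RTDP-WS draws $m_k$ uniformly from $[M]$ and runs $M$ probes, all with the known set $\K_k$. It plays the real episode just before probe $m_k$. It is $h$-local, stores $O(SL)$ numbers, and costs $O((H+ML)C_h)$ per episode.

For given stored intervals, let $\beta=|B(L,s_1^k)|$, and let $\eta$ be the probability that the acting policy $\pi$ escapes. The results below are proved in Appendix~\ref{app:ws}.

\begin{lemma}[The Width Certifies the Policy]\label{lem:cert}
At all times $v_x(s)\in B(x,s)\subseteq J(x,s)$ for $x\in[L-1]$. Moreover, $V_1^*(s_1^k)-V_1^\pi(s_1^k)\le\psi(\beta)$, where $\psi(g)=g\,(2+\ln(R/g))$ and $\psi(0)=0$.
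\end{lemma}

For $\gamma\in(0,R]$, sum the relative decreases $1-|B(z)|/|J(z)|$ over those updates of a probe that start with $|J(z)|\ge\gamma/2$. Let $Y^\gamma$ be the minimum of this sum and $1$.

\begin{lemma}[Progress or Escape]\label{lem:prog}
(i) If $\beta\ge\gamma$ at the start of a probe, then $\E[Y^\gamma]+R\eta/\gamma\ge1/2$.
(ii) The values $Y^\gamma$ of all probes sum to at most $S(L-1)(1+\ln(2R/\gamma))$.
\end{lemma}

\begin{theorem}[Performance of $h$-RTDP-WS]\label{thm:ws}
With probability at least $1-\delta$, for all $\epsilon\in(0,H-h]$,
\[
N_\epsilon\le(H-h)\Big(\frac{16S}{h\epsilon}+\frac{10S}{hM}+\frac{60\ln(2/\delta)}{\epsilon}\Big)\log_2\frac{4(H-h)}{\epsilon}.
\]
\end{theorem}

\begin{remark}[Sample Complexity of $h$-RTDP-WS]
For $M=h$ the per-episode cost is $O(HC_h)$, and the first term dominates the second whenever $\epsilon\le h$. In this range the theorem improves the Uniform-PAC bound of Theorem~\ref{thm:egm} by a factor of $H$, up to the logarithm. By Theorem~\ref{thm:lb}, it is optimal up to that logarithm for all $\epsilon\le h/8$.
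\end{remark}

\section{Lower Bounds}\label{sec:lb}

The first bound holds regardless of computation and memory. Each of its $\Omega(S/h)$ gadgets hides a reward just beyond the reach of the lookahead. Proofs are in Appendix~\ref{app:lb}.

\begin{theorem}[Lower Bound for $h$-Local Planners]\label{thm:lb}
Let $S\ge h+3$, $A\ge2$, $0<\epsilon\le(H-h)/8$ and $\delta\le1/7$. For every $h$-local planner there are an MDP with $S$ states and $A$ actions, a fixed sequence of initial states, and a number $K$, such that with probability at least $\delta$,
\[
\min\{\Regret(K),\ \epsilon N_\epsilon\}\ge\frac{H-h}{512}\Big(\frac S{5h}+\ln\frac1\delta\Big).
\]
\end{theorem}

The second shows that a better analysis of $h$-RTDP could not have given our rates.

\begin{proposition}[Lower Bound for $h$-RTDP]\label{prop:lb}
For $S\ge3$ there are a deterministic MDP with two actions, a sequence of initial states, and a number $K$, for which $h$-RTDP has $\Regret(K)\ge\lfloor(S-1)/2\rfloor\,H^2/(16h)$.
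\end{proposition}

\section{Discussion and Conclusions}

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}\hline
Algorithm & Regret & $\epsilon N_\epsilon$ for $\epsilon\le h/8$ & Calls per episode\\\hline
$h$-RTDP~\cite{egm} & $SH^2/h$ & $SH^2/h$ & $H$ ($H/h$ with reuse)\\\hline
MR, $M=1$ (Remark~\ref{rem:one}) & $SH\sqrt{H/h}$ & $SH\sqrt{H/h}$ & $H/h$\\\hline
MR, $M=h$ & $S(H/h)^{3/2}$ & $S(H/h)^{3/2}$ & $H$\\\hline
MR, $M=\lceil\sqrt{Hh}\,\rceil$ & $SH/h$ & $SH/h$ & $H\sqrt{H/h}$\\\hline
WS, $M=h$ & -- & $(SH/h)\log(H/\epsilon)$ & $H$\\\hline
Lower bound & $SH/h$ & $SH/h$ & any\\\hline
\end{tabular}
\caption{Orders of the bounds and of the number of lookahead calls, for fixed $\delta$ and $h<H$. All the algorithms store $O(SH/h)$ numbers.}\label{tab}
\end{table}

\paragraph{Information vs.\ computation.} Theorem~\ref{thm:mr} separates two sources of regret (see Table~\ref{tab}). The term $SH/h$ is the price of seeing only $h$ steps ahead, and no planner avoids it. The term $SH\sqrt{H/h}/M$ is the price of propagating what has been seen, and it vanishes as computation grows. The regret of $h$-RTDP in Proposition~\ref{prop:lb} is mostly of the second kind: it re-enters the same trap $\Omega(H/h)$ times.

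\paragraph{Conclusions.} The minimax regret of planning with lookahead $h$ is $\Theta\big((H-h)(S/h+\ln(1/\delta))\big)$ for $S\ge h+3$ and small $\delta$, and local computation attains it. We do not know whether $O(H)$ lookahead calls per episode suffice for this. At that budget our sample complexity is nearly optimal for $\epsilon\le h/8$, but our regret bound exceeds the lower bound by a factor of $\sqrt{H/h}$. Unlike $h$-RTDP, our policies are randomized and our proofs need time-independent dynamics. Extending the results to the three approximate settings of~\cite{egm} is also left open.

\appendix

\section{Lookahead Intervals}\label{app:int}

\begin{proof}[Proof of Lemma~\ref{lem:esc}]
Along the real trajectory, $\dist(\mathcal V_k,\cdot)$ starts at $0$ and grows by at most $1$ per step. If the episode escapes, this distance is at least $h$ at some time $t\le H$, so by then it has taken each of the values $1,\dots,h$. The corresponding $h$ states are distinct and lie in $\mathcal V_{k+1}\setminus\mathcal V_k$. This can happen at most $S/h$ times.
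\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:backup}]
(i) Induction on $t$ gives $0\le\lo f_t\le T^tf\le\up f_t\le h(x-1)+t$, since $T$ is monotone and $r\in[0,1]$.

(ii) By these inequalities, the interval in the first case of~\eqref{eq:backup} is contained in that of the second. The claim follows by induction on $t$ and monotonicity of $T$.

(iii) At a known state $s$, the optimistic action $a$ satisfies
\[
\up f_t(s)=r(s,a)+p(\cdot|s,a)\up f_{t-1},\qquad\lo f_t(s)\ge r(s,a)+p(\cdot|s,a)\lo f_{t-1}.
\]
A block from $s_1^k$ cannot escape. If $x\le L-1$, then at an escape $\lo f_t=0$ and $\up f_t\le hx\le R$. Unrolling gives $\up B\le\E[\rho+\up F]$ and $\lo B\ge\E[\rho+\lo F]$, and subtracting gives $|B|\le\E|F|$. For the pessimistic action, the relation for $\lo f_t$ is an equality.
\end{proof}

\section{$h$-RTDP with Multi-Resolution Clocks}\label{app:mr}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
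We drop the index $i$. Suppose $0\le w_{x-b}\le h(x-b)$. As a function of $w_x$, the right side of~\eqref{eq:w} is a $(1-1/b)$-contraction that maps $[0,hx]^S$ into itself. Existence, uniqueness and the range follow by induction on $x$.

We prove the error bound by induction on $n$, for all $x$ at once. If $n=0$ or $x=0$, it follows from $\|w_x\|\le hx$ and $\|v_n\|\le hn$. Otherwise, let $X$ equal $x-b$ with probability $1/b$ and $x$ with the remaining probability. Then $X$ has mean $x-1$ and variance $b-1$, and $w_x=T^h\E[w_X]$. Hence
\begin{align*}
\|w_x-v_n\|&\overset{(a)}{\le}\E\|w_X-v_{n-1}\|
\overset{(b)}{\le}h\sqrt{\E(X-n+1)^2+(n-1)(b-1)}\\
&=h\sqrt{(x-n)^2+n(b-1)}.
\end{align*}
{\bf (a)} uses non-expansiveness of $T^h$. {\bf (b)} uses the induction hypothesis and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
(i) Let $x'$ be the clock of $z^\uparrow$. Since $0\le x-x'\le\min\{x,b_{i+1}\}$, we have $(x-x')^2\le xb_{i+1}$. Comparing both values with $v_x$ by Lemma~\ref{lem:clock},
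\[
|w(z)-w(z^\uparrow)|\le h\sqrt{xb_i}+h\sqrt{2xb_{i+1}}\le(1+4\sqrt2)\,4^i\sigma\le e_i.
\]
Suppose $w(z)\in U(z)\subseteq[0,hx]$ for all nodes, as is true initially. Downward induction on the level in~\eqref{eq:J} gives $w(z)\in J(z)$. Then~\eqref{eq:w} and Lemma~\ref{lem:backup}(i) give $w(z)\in B(z)$, so an update preserves the supposition. An update shrinks $U(z)$, because $J(z)\subseteq U(z)$. Hence no interval $J$ grows.

(ii) An update at $z$ does not change $J(z^\uparrow)$, so it turns $J(z)$ into exactly $J(z)\cap B(z)$. By (i), the decreases at $z$ sum to at most the width of $J(z)$ just before its first update. This is at most $\min\{\theta_i,hx\}$. Level $i$ has at most $S(L-1)/16^i$ nodes with $x\ge1$. Using $\theta_i$, the total is at most
\[
\sum_{i\ge0}S(L-1)\,64\,\sigma\,2^{-i}=128SR\sqrt L.
\]
Using $hx$ at level $0$ and $hx\le R$ at the other levels, it is at most $SRL/2+SR(L-1)/15\le0.6SRL$.
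\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
A run is a sequence of \emph{moves} $j=0,\dots,N-1$, where $N\le L+I$. A move is either a passage to the parent, or a block together with its update and clock draw. Let $z_j$ be the node at which move $j$ starts. Let $z_N$ be the final node, or $\bot$ if the run escapes. Let $\G_j$ be the history up to the arrival at $z_j$, and let $u_j$ and $g_j$ be the upper endpoint and the width of $J(z_j)$ at that moment. Here $J(z_0):=B(z_0)$ and $J(\bot):=[0,R]$. By Lemmas~\ref{lem:backup}(i) and~\ref{lem:valid}(i),
\[
V_1^*(s_1^k)\le u_0,\qquad0\le g_j\le u_j,\qquad u_j\le R\quad(j\ge1).
\]
Let $\rho_j$ and $d_j$ be the reward and the decrease of move $j$. Both are zero for a passage, and $d_0=0$. Let $c_j=2e_i$ for a passage out of level $i$, and $c_j=0$ for a block. Then $N$ is a stopping time, and $d_j,c_j$ are $\G_j$-measurable. Finally, for $i<I$, let $q_i$ be the probability that the run makes a passage out of level $i$.

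\medskip\noindent\emph{Step 1: one move.} On $\{j<N\}$,
\begin{equation}\label{eq:move}
u_j\le2d_j+c_j+\E[\rho_j+u_{j+1}\mid\G_j],\qquad g_j\le2d_j+c_j+\E[g_{j+1}\mid\G_j].
\end{equation}
For a passage, this follows from~\eqref{eq:J}. For a block, the definition of $d_j$ gives $u_j\le d_j+\up B(z_j)$ and $g_j\le d_j+|B(z_j)|$. The terminal intervals of $B(z_j)$ are averages over the clock draw. Lemma~\ref{lem:backup}(iii) therefore gives
\[
\up B(z_j)\le\E[\rho_j+\up J(z_{j+1})\mid\G_j],\qquad|B(z_j)|\le\E[\,|J(z_{j+1})|\mid\G_j],
\]
with $J$ evaluated before the update. Now $z_{j+1}$ is $\bot$ or has the level of $z_j$. Within that level the update changes only $J(z_j)$, whose upper endpoint and width drop by at most $d_j$. This accounts for the second $d_j$ and proves~\eqref{eq:move}.

\medskip\noindent\emph{Step 2: the final clock.} Let $Z_i$ be the sum of $1-b_i\ind\{\text{the clock drops}\}$ over the clock draws made at level $i$. Note that $Z_0=0$. If the run does not escape, then either its final clock is $0$ or it has completed $L$ blocks. In the latter case the final clock is at most $\sum_iZ_i$, since the clock starts at $L$ and passages only round it down. Thus
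\begin{equation}\label{eq:end}
u_N\le R\,\ind\{\text{the run escapes}\}+h\sum_{i=1}^IZ_i^+.
\end{equation}
Each term of $Z_i$ has conditional mean $0$ and variance $b_i-1$. There are at most $L$ terms, and none unless the run reaches level $i$. So $\E Z_i=0$ and $\E Z_i^2\le Lb_iq_{i-1}$. By the Cauchy--Schwarz inequality,
\[
\E Z_i^+=\tfrac12\E|Z_i|\le\tfrac12\sqrt{q_{i-1}\,\E Z_i^2}\le\tfrac12\,q_{i-1}4^i\sqrt L.
\]
Define the total clock error $\Lambda=\sum_{j<N}c_j+h\sum_{i=1}^IZ_i^+$. Each level is left at most once, so
\begin{equation}\label{eq:Lambda}
\E\Lambda\le\sum_{i<I}q_i\big(2e_i+2\cdot4^i\sigma\big)=\sum_{i<I}2^{-i-2}\,\theta_iq_i.
\end{equation}

\medskip\noindent\emph{Step 3: truncation.} Given a stopping time $\tau\le N$, let $\nu$ be the first $j\ge\tau$ such that $j=N$ or $2\sum_{l=\tau}^jd_l>R$. This is a stopping time, and $2\sum_{\tau\le l<\nu}d_l\le\min\{R,2D\}$. We claim that on every path
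\begin{equation}\label{eq:trunc}
\sum_{\tau\le l<\nu}(2d_l+c_l)+u_\nu\le Y+\Lambda.
\end{equation}
If $\nu=N$, this follows from~\eqref{eq:end}. If $\nu<N$, then $2D>R$, so $Y\ge2R$. Also $d_\nu>0$, so $\nu\ge1$ and $u_\nu\le R$. The left side is then at most $2R+\Lambda$, which proves the claim.

Sum~\eqref{eq:move} over $\tau\le j<\nu$, take expectations, and use~\eqref{eq:trunc} and $g_\nu\le u_\nu$. For the widths this gives
\begin{equation}\label{eq:g}
\E g_\tau\le\E[Y+\Lambda].
\end{equation}
For the upper endpoints take $\tau=0$. A run has at most $H$ steps and rewards are non-negative, so
\begin{equation}\label{eq:u}
V_1^*(s_1^k)\le u_0\le V_1^\pi(s_1^k)+\E[Y+\Lambda].
\end{equation}

\medskip\noindent\emph{Step 4: absorbing the clock error.} Let $\tau$ be the index of the passage out of level $i$, or $N$ if there is none. When there is one, $g_\tau>\theta_i$. Hence~\eqref{eq:g} gives $\theta_iq_i\le\E[Y+\Lambda]$. Substituting in~\eqref{eq:Lambda} yields $\E\Lambda\le\frac12\E[Y+\Lambda]$. As $\Lambda$ is bounded, $\E\Lambda\le\E Y$, and~\eqref{eq:u} completes the proof.
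\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mr}]
For run $m$ of episode $k$, let $\Delta_{k,m}$ be the optimality gap of its policy, $D_{k,m}$ its total decrease, and $\chi_{k,m}$ the indicator that it escapes. Then $\Delta_k=\Delta_{k,m_k}$. Real and simulated runs have the same law, and all $M$ runs use the same set $\K_k$. Hence, given $\F_{k-1}$, the index $m_k$ is independent of the sequence of $M$ runs. Define
\[
W_k=\frac1M\sum_{m=1}^M\min\{2R,4D_{k,m}\}+R\,\chi_{k,m_k}.
\]
Then
\begin{align*}
\E[\Delta_k\mid\F_{k-1}]&\overset{(a)}{=}\frac1M\sum_m\E[\Delta_{k,m}\mid\F_{k-1}]\\
&\overset{(b)}{\le}\frac2M\sum_m\E\big[\min\{2R,4D_{k,m}\}+R\chi_{k,m}\mid\F_{k-1}\big]\overset{(a)}{=}2\,\E[W_k\mid\F_{k-1}].
\end{align*}
{\bf (a)} uses the independence of $m_k$. {\bf (b)} is Lemma~\ref{lem:gap}.

Both $W_k$ and, by Lemma~\ref{lem:gap}, $\Delta_k/2$ lie in $[0,3R]$. Lemmas~\ref{lem:valid}(ii) and~\ref{lem:esc} give $\sum_kW_k\le4SR\kappa/M+SR/h$. By Lemma~\ref{lem:conc} with $X_k=\Delta_k/2$, with probability at least $1-\delta$, for all $K$,
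\[
\Regret(K)\le3.2\Big(\frac{4SR\kappa}M+\frac{SR}h\Big)+18R\ln\frac1\delta\le\mathcal B.
\]
The second claim follows from $\epsilon N_\epsilon\le\sup_K\Regret(K)$.
\end{proof}

\section{$h$-RTDP with Width Sampling}\label{app:ws}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
As long as $v_x(s)\in J(x,s)$ for all nodes, Lemma~\ref{lem:backup}(i) gives $v_x(s)\in B(x,s)$, including at the root. So updates preserve this property. Initially $B(z)\subseteq[0,hx]=J(z)$. An update shrinks $J(z)$ to $B(z)$. By Lemma~\ref{lem:backup}(ii), updates and growth of the known set can only shrink backups. So $B(z)\subseteq J(z)$ always holds.

Pessimistic blocks from $z$ onward earn at least $\lo B(z)$ in expectation. This follows by induction on $x$ from $\lo B(z)=\E[\rho+\lo J(z')]$. Indeed, $\lo J(z')=0$ if $z'=\bot$ or $z'$ has clock $0$, and $\lo J(z')\le\lo B(z')$ otherwise.

Let $V(z)\ge0$ be the expected remaining reward when $\pi$ arrives at $z$ without having turned pessimistic, and put $V(\bot)=0$, a lower bound on the reward after an escape. The function $\psi$ is concave on $[0,R]$, and $\psi'(g)=1+\ln(R/g)\ge1$. We show by induction on $x$ that
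\begin{equation}\label{eq:psi}
\up J(z)-V(z)\le\psi(|J(z)|).
\end{equation}
This is clear at $\bot$ and for $x=0$. For $x\ge1$, write $g=|B(z)|=\alpha\mu$, and let $\E$ refer to the optimistic block. We have $V(z)\ge(1-\alpha)\lo B(z)+\alpha\E[\rho+V(z')]$ and $\up B(z)\le\E[\rho+\up J(z')]$. If $g>0$, then
\begin{align*}
\up B(z)-V(z)&\le(1-\alpha)g+\alpha\,\E[\up J(z')-V(z')]\overset{(a)}{\le}(1-\alpha)g+\alpha\psi(\mu)\\
&=g\big(1-\alpha+2+\ln(R/\mu)\big)\overset{(b)}{\le}\psi(g).
\end{align*}
{\bf (a)} uses the induction hypothesis and concavity. {\bf (b)} uses $1-\alpha\le\ln(1/\alpha)=\ln(\mu/g)$. If $g=0$, then $\alpha=0$ and $\up B(z)-V(z)\le0=\psi(g)$.

At the root, this inequality is the claim of the lemma, since $V_1^*(s_1^k)\le\up B(z)$. At other nodes, $B(z)\subseteq J(z)$ and $\psi'\ge1$ give $\up J(z)-\up B(z)\le|J(z)|-g\le\psi(|J(z)|)-\psi(g)$. Adding the two inequalities proves~\eqref{eq:psi}.
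\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prog}]
(i) Let $z_0,z_1,\dots$ be the path of the probe. The clock strictly decreases, so the probe never reads an interval it has changed. All quantities below therefore refer to the intervals at its start.

Let $\tau$ be the first $l\ge1$ with $z_l=\bot$ or $|J(z_l)|<\gamma/2$, and $\tau=\infty$ if there is none. Put $y_l=1-|B(z_l)|/|J(z_l)|\in[0,1]$ and
\[
\Pi=\ind\{\tau<\infty\}\prod_{1\le l<\tau}(1-y_l).
\]
Then $\Pi\ge1-Y^\gamma$. For $\tau<\infty$, this follows from $\prod(1-y_l)\ge(1-\sum y_l)^+$. If $\tau=\infty$, the probe stopped at a node other than the root with $|B|=0$ and $|J|\ge\gamma/2$, so $Y^\gamma=1$.

By~\eqref{eq:Q}, $|B(z)|\,Q(z'|z)=\alpha(z)P(z'|z)\,|J(z')|$. Multiplying along a possible path $z_0,\dots,z_\tau$ with $\tau<\infty$ gives
\[
\beta\,\Pi\prod_{l<\tau}Q(z_{l+1}|z_l)=|J(z_\tau)|\prod_{l<\tau}\alpha(z_l)P(z_{l+1}|z_l).
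\]
The product on the right is the probability that $\pi$ follows this path by optimistic blocks. No such path is a prefix of another, so these events are disjoint. The paths ending at $\bot$ have total probability at most $\eta$, and the others have $|J(z_\tau)|<\gamma/2$. Summing over paths, $\beta\,\E\Pi\le R\eta+\gamma/2$. Since $\beta\ge\gamma$, we get $1-\E Y^\gamma\le R\eta/\gamma+1/2$.

(ii) Fix one of the $S(L-1)$ nodes with $x\ge1$, and consider its updates that start at width at least $\gamma/2$. Widths never grow, so at most one of them ends below $\gamma/2$, and it contributes at most $1$. Each of the others contributes at most $\ln(|J|/|B|)$, and these logarithms sum to at most $\ln(2R/\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ws}]
Let $\beta_k,\eta_k$ be the values of $\beta,\eta$ when real episode $k$ starts. Apply Lemma~\ref{lem:conc} to $\eta_k$ and the indicator that this episode escapes, which have the same conditional mean. By Lemma~\ref{lem:esc}, with probability at least $1-\delta/2$,
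\begin{equation}\label{eq:eta}
\sum_k\eta_k\le1.6S/h+3\ln(2/\delta).
\end{equation}
For $j\ge0$ let $\gamma_j=2^{-j}R$. Fix $j\ge1$. Let $X_k=\big(\frac12\ind\{\beta_k\ge\gamma_j\}-2^j\eta_k\big)^+$, and let $W_k$ be the average of $Y^{\gamma_j}$ over the probes of episode $k$. Given $\F_{k-1}$, the index $m_k$ is uniform and independent of these probes. Lemma~\ref{lem:prog}(i) therefore gives $\E[X_k\mid\F_{k-1}]\le\E[W_k\mid\F_{k-1}]$. By Lemmas~\ref{lem:conc} and~\ref{lem:prog}(ii), with probability at least $1-2^{-j-1}\delta$,
\[
\sum_kX_k\le1.6\,(j+2)\frac{SR}{hM}+3\cdot2^j\ln\frac2\delta,
\]
where we used $L-1=R/h$ and $\ln(2^{j+1}/\delta)\le2^j\ln(2/\delta)$. Combining this with~\eqref{eq:eta} by a union bound, with probability at least $1-\delta$, for all $j\ge1$,
\begin{equation}\label{eq:count}
\#\{k:\beta_k\ge\gamma_j\}\le2^j\Big(\frac{3.2S}h+12\ln\frac2\delta\Big)+3.2\,(j+2)\frac{SR}{hM}.
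\end{equation}
Given $\epsilon\in(0,R]$, let $j$ be the least index with $\psi(\gamma_j)\le\epsilon$. Since $\psi(R)=2R$, we have $j\ge1$. As $\psi$ is strictly increasing, Lemma~\ref{lem:cert} shows that $\Delta_k\ge\epsilon$ implies $\beta_k\ge\gamma_j$. So~\eqref{eq:count} bounds $N_\epsilon$.

By minimality, $\epsilon<\psi(\gamma_{j-1})\le2^{1-j}(j+1)R$, so $2^j\le2(j+1)R/\epsilon$. Put $\ell=\log_2(4R/\epsilon)\ge2$. Using $j+1\le2\cdot2^{j/2}$, we get $j\le2\ell$. Hence $2^j\le5\ell R/\epsilon$ and $j+2\le3\ell$. Substituting in~\eqref{eq:count} proves the theorem.
\end{proof}

\section{Lower Bounds}\label{app:lb}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $q=4\epsilon/R\le1/2$ and $n=\lfloor(S-2)/(h+1)\rfloor\ge1$. Then $S\le(n+1)(h+1)+1\le5nh$.

The MDP has an absorbing state $o$ with reward $0$, an absorbing state $y$ with reward $qR/(2(H-1))$, and $n$ gadgets. Any remaining states are unreachable. Gadget $j$ has a start state $u_j$ and a deterministic corridor $c_{j,1}\to\dots\to c_{j,h}$. The state $c_{j,h}$ is absorbing with reward $\xi_j\in\{0,1\}$, and all other rewards in the gadget are zero. At $u_j$, one \emph{risky} action leads to $c_{j,1}$ with probability $q$ and to $o$ otherwise. The other actions are \emph{safe} and lead to $y$. Elsewhere all actions have the same effect. The risky action is worth $qR\xi_j$ and a safe one $qR/2$, so the wrong choice costs $2\epsilon$.

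Draw the $\xi_j$ independently and uniformly. Start $m$ consecutive episodes at each $u_j$, and let $K=nm$. Draw in advance, for each episode, the coin that decides whether the risky action enters the corridor. Call a gadget \emph{bad} if at least $m/2$ of its episodes have $\Delta_k\ge\epsilon$.

With probability $(1-q)^m$, all $m$ coins of gadget $j$ point to $o$. Condition on this event, on the planner's internal randomness, and on the coins and rewards of the other gadgets. Then $\xi_j$ is still uniform. The planner cannot read it, because $\dist(u_j,c_{j,h})=h$ and the corridor is not entered. So the probabilities with which its $m$ policies choose the risky action do not depend on $\xi_j$. In each of these episodes, at least one value of $\xi_j$ makes the policy wrong with probability at least $1/2$, and then $\Delta_k\ge\epsilon$. Hence at least one value of $\xi_j$ makes the gadget bad, and
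\[
\Pr\{\text{gadget $j$ is bad}\}\ge(1-q)^m/2.
\]
We use one of two choices of $m$.

(a) Let $m=\lfloor1/(2q)\rfloor\ge1/(4q)$. Then $(1-q)^m\ge1/2$, so the fraction of bad gadgets has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7\ge\delta$. On this event, at least $nm/16\ge nR/(256\epsilon)$ episodes have $\Delta_k\ge\epsilon$.

(b) Let $m=\lfloor\ln(1/(2\delta))/(2q)\rfloor$. Since $\delta\le1/7$, we have $m\ge\ln(1/\delta)/(8q)$. Also $(1-q)^m\ge e^{-2qm}\ge2\delta$. So with probability at least $\delta$ the first gadget is bad, and at least $m/2\ge R\ln(1/\delta)/(64\epsilon)$ episodes have $\Delta_k\ge\epsilon$.

The larger of the two counts is at least $R(n+\ln(1/\delta))/(512\epsilon)$. The probability bound holds on average over $\xi$, hence for some fixed $\xi$. Each counted episode adds at least $\epsilon$ to $\Regret(K)$, and $n\ge S/(5h)$.
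\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lb}]
Take an absorbing state $y$ with reward $1/4$, and $\lfloor(S-1)/2\rfloor$ pairs $(u_j,c_j)$, where $c_j$ is absorbing with reward $0$. At $u_j$, the safe action earns $1/4$ and leads to $y$. The risky action earns $0$ and leads to $c_j$, at a regret of $H/4$. Start $2L$ consecutive episodes at each $u_j$.

An episode spent in an absorbing state $s$ with reward $a$ performs $\bar V_x(s)\leftarrow ah+\bar V_{x-1}(s)$ for $x=L-1,\dots,1$, in this order. By induction, after $n$ such episodes
\[
\bar V_x(s)=ahx+(1-a)h(x-n)^+.
\]
Suppose fewer than $L/4$ of the episodes at $u_j$ are risky. Throughout these episodes, the lookahead value $\bar V_{L-1}(c_j)$ of the risky action then exceeds $h(L-1-L/4)\ge H/4$. More than $L$ of the episodes are safe. But after $L-1$ safe episodes, the lookahead value $h/4+\bar V_{L-1}(y)$ of the safe action equals $H/4$, so it is not chosen again. This is a contradiction. Each pair therefore contributes regret at least $(L/4)(H/4)=H^2/(16h)$.
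\end{proof}

\section{A Useful Lemma}

The following is a standard multiplicative Chernoff argument.

\begin{lemma}\label{lem:conc}
Let $X_k,W_k\in[0,c]$ be $\F_k$-measurable, with $\E[X_k\mid\F_{k-1}]\le\E[W_k\mid\F_{k-1}]$ for all $k$. With probability at least $1-\delta$, for all $K$,
\[
\sum_{k\le K}X_k\le1.6\sum_{k\le K}W_k+3c\ln(1/\delta).
\]
\end{lemma}

\begin{proof}
By scaling we may take $c=1$. For $x,w\in[0,1]$, convexity gives
\[
1.4^x\,0.6^w\le(1+0.4x)(1-0.4w)\le1+0.4(x-w).
\]
So $\prod_{k\le K}1.4^{X_k}0.6^{W_k}$ is a non-negative supermartingale that starts at $1$. By Ville's maximal inequality, it stays below $1/\delta$ for all $K$ with probability at least $1-\delta$. Take logarithms, and use $\ln(5/3)/\ln1.4<1.6$ and $1/\ln1.4<3$.
\end{proof}

\end{document}
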